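# A short convergence proof for momentum methods with the NGD step size

Claude

*Autonomous unpublished manuscript*

## Abstract

Chung, Chung and Hoai combined the adaptive NGD step size with the Heavy Ball method and with Nesterov's method, and stated an explicit $O(1/K)$ bound for the averaged iterates of each. We give a short, self-contained proof of both bounds. One counting inequality replaces the convergence analysis of the step sizes. One comparison point gives the estimate for an iteration, without cocoercivity and without products of consecutive gradients. The printed statements contain slips in the constant and in the initialization. We repair them and show by examples that no repair can be omitted.

## 1 Introduction

Adaptive step sizes let a first-order method run without knowing the Lipschitz constant of the gradient. The NGD step size does this by comparing two consecutive gradients. The study [2] uses it in momentum methods for the problem

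$$\min_{x\in\mathbb R^d} f(x). \tag{1}$$

Throughout, $x^*$ is a solution of (1) and $f^*=f(x^*)$. For iterates $\{x^k\}$ we write

$$F=f-f^*,\qquad g^k=\nabla f(x^k),\qquad \overline x^K=\frac1{K+1}\sum_{k=0}^K x^k .$$

The step size is $\lambda_k$, the momentum factor is $\gamma\in[0,1)$ and the velocity is $v^k$.

We take the main theorem of [2] to be its Theorem 4.1, on the Heavy Ball method. We also prove its companion, Theorem 4.2, on Nesterov's method. The stochastic results of [2] are separate statements and are not treated.

Neither theorem is true exactly as printed. We prove them with the following repairs, each of which is implicit in the argument of [2].

- **(R1)** In Theorem 4.1, the vector $x^0-(1-\gamma)x^*$ becomes $(1-\gamma)(x^0-x^*)$. This is the initial value of the vector that is telescoped in [2].
- **(R2)** The constant $C_1$ in Theorem 4.1 carries a factor $1/2$, as it does in the proof in [2].
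- **(R3)** The initial step size $\lambda_0$ obeys the same upper bound as the later ones. The proofs in [2] use this bound at $k=0$.
- **(R4)** The methods start from $v^0=0$, in place of the printed $v^1=g^0$, $x^1=x^0-\lambda_0v^1$. The proofs in [2] apply the momentum recursion from $k=0$.

Otherwise the parameter ranges and the constants are those of [2], and the bounds hold for every $K\ge0$.

Section 2 reviews earlier work. Sections 3 and 4 contain the whole proof. Section 5 shows that the repairs are needed, and that the rate $O(1/K)$ holds even without them.

## 2 Related work

The two momentum methods are due to Polyak [11] and Nesterov [8]. The NGD step size was proposed for gradient descent in [6], and [2] takes its analysis of the step sizes from [7].

The closest earlier work is that of Ghadimi, Feyzmahdavian and Johansson [4]. They prove ergodic bounds for both methods with constant step size, using a shifted sequence that moves by plain gradient steps and the cocoercivity inequalities of [9, Theorem 2.1.5]. The proofs in [2] follow theirs, and we also keep their shifted sequence and telescoping sum. The study [12] extends that sequence to a family containing both methods. A sequel [3] to [2] announces ergodic rates in the convex setting; we know only its abstract and make no comparison with its proofs.

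Our other tools also have precedents. Counting reductions of a step size is standard for backtracking [10]. Comparing with a convex combination of an earlier iterate and a minimizer, and measuring progress after the gradient step, are standard for accelerated methods [1, 8]. Goujaud, Taylor and Dieuleveut [5] showed that convexity and a quadratic upper bound at the minimizers suffice for a Heavy Ball method with a prescribed schedule. Our contribution is to combine these ideas so that most steps of the known proof are no longer needed.

## 3 Step Size

> **Algorithm 1** NGD step size
>
> **Initialization.** Take $\lambda_0>0$, $0<\eta_1<\eta_0$ and numbers $\varepsilon_k>0$ with $\sum_{k\ge0}\varepsilon_k<\infty$.
>
> **for** $k=1,2,\dots$, put $r_k=\|x^k-x^{k-1}\|/\|g^k-g^{k-1}\|$ and
> $$\lambda_k=\begin{cases}\eta_1r_k&\text{if }\lambda_{k-1}>\eta_0r_k,\\ (1+\varepsilon_{k-1})\lambda_{k-1}&\text{otherwise.}\end{cases}$$

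We call the first case a *cut*, and we put $P=\prod_{k\ge0}(1+\varepsilon_k)\le\exp\sum_k\varepsilon_k<\infty$.

Algorithm 1 and Lemma 3.1 of [2] use the quotient $r_k$, so they presuppose $x^k\ne x^{k-1}$. If $x^k=x^{k-1}$, we keep $r_k=r_{k-1}$. For $k=1$ this happens in our methods only when all iterates equal $x^*$, and then there is nothing to prove. Proposition 5.1 covers the other natural convention.

**Lemma 3.1.** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Then $\lambda_k\le(1+\varepsilon_{k-1})\eta_0/\mu$ for all $k\ge1$, and there are only finitely many cuts.*

*Proof.* Strong convexity gives $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mu\|x-y\|^2$. With the Cauchy–Schwarz inequality and the Lipschitz condition, this yields $1/L\le r_k\le1/\mu$. In both cases of the rule $\lambda_k\le(1+\varepsilon_{k-1})\eta_0r_k$, which proves the first claim.

A cut multiplies the step size by less than $\eta_1/\eta_0$, and all other iterations together multiply it by at most $P$. So if the $m$-th cut occurs at iteration $k$, then

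$$\frac{\eta_1}{L}\le\lambda_k\le\lambda_0P\left(\frac{\eta_1}{\eta_0}\right)^m. \tag{2}$$

Since $\eta_1<\eta_0$, this bounds $m$. □

From now on, $\bar k\ge1$ is any index such that no cut occurs at an iteration $k\ge\bar k$. This is the meaning of $\bar k$ in [2]. In particular, $\lambda_k>\lambda_{k-1}$ for $k\ge\bar k$.

## 4 Accelerated NGD

### 4.1 Assumptions

**Assumption 4.1.** *The function $f$ is differentiable and $\mu$-strongly convex, and $\nabla f$ is $L$-Lipschitz continuous.*

Besides Lemma 3.1 and Jensen's inequality, we use only

$$F(x)+\langle\nabla f(x),h\rangle\le F(x+h)\le F(x)+\langle\nabla f(x),h\rangle+\frac L2\|h\|^2. \tag{3}$$

The left inequality is convexity. The right one follows by integrating $\langle\nabla f(x+th)-\nabla f(x),h\rangle\le Lt\|h\|^2$ over $t\in[0,1]$. At $x=x^*$ it reads

$$F(x^*+h)\le\frac L2\|h\|^2. \tag{4}$$

### 4.2 Heavy Ball Method

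> **Algorithm 2** NGD with momentum
>
> **Initialization.** Take $x^0\in\mathbb R^d$ and $v^0=0$.
>
> **for** $k=0,1,\dots$, with $\lambda_k$ from Algorithm 1, put
> $$v^{k+1}=\gamma v^k+\lambda_kg^k,\qquad x^{k+1}=x^k-v^{k+1}.$$

**Theorem 4.1.** *Let Assumption 4.1 hold. Suppose that $\lambda_0\le\frac{1-\gamma}{L}$ and $\frac{(1+\varepsilon_k)\eta_0}{1-\gamma}\le\frac\mu L$ for all $k\ge0$. Then for every $K\ge0$, the iterates of Algorithm 2 satisfy*

$$f(\overline x^K)-f^*\le\frac1{K+1}\left(\frac\gamma{1-\gamma}\big(f(x^0)-f^*\big)+\frac{1-\gamma}{2\lambda_0}\|x^0-x^*\|^2+\frac{C_1}{1-\gamma}\right),$$

*where*

$$C_1=\sum_{k=1}^{\bar k-1}\left(\frac1{2\lambda_k}-\frac1{2\lambda_{k-1}}\right)\|x^k-\gamma x^{k-1}-(1-\gamma)x^*\|^2 .$$

*Proof.* By the hypotheses and Lemma 3.1, $L\lambda_k\le1-\gamma$ for all $k\ge0$. Put $x^{-1}=x^0$ and $z^k=x^k-\gamma x^{k-1}-(1-\gamma)x^*$. The algorithm says that $z^{k+1}=z^k-\lambda_kg^k$, so

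$$x^k-z^{k+1}=\gamma x^{k-1}+(1-\gamma)\Big(x^*+\frac{\lambda_k}{1-\gamma}g^k\Big).$$

At this point we bound $F$ from below by its tangent at $x^k$, and from above by Jensen's inequality and (4):

$$F(x^k)-\langle g^k,z^{k+1}\rangle\le F(x^k-z^{k+1})\le\gamma F(x^{k-1})+\frac{\lambda_k}2\|g^k\|^2. \tag{5}$$

Since $z^k=z^{k+1}+\lambda_kg^k$, this says that

$$F(x^k)-\gamma F(x^{k-1})\le\frac{\|z^k\|^2-\|z^{k+1}\|^2}{2\lambda_k}. \tag{6}$$

Sum (6) over $k=0,\dots,N$, where $N=\max\{K,\bar k\}$, and use $F\ge0$:

$$(1-\gamma)\sum_{k=0}^KF(x^k)\le\gamma F(x^0)+\frac{\|z^0\|^2}{2\lambda_0}+\sum_{k=1}^N\left(\frac1{2\lambda_k}-\frac1{2\lambda_{k-1}}\right)\|z^k\|^2. \tag{7}$$

In the last sum the terms with $k\ge\bar k$ are nonpositive, so that sum is at most $C_1$. The theorem follows from $z^0=(1-\gamma)(x^0-x^*)$ and $(K+1)F(\overline x^K)\le\sum_{k=0}^KF(x^k)$. □

### 4.3 Nesterov's Accelerated Method

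> **Algorithm 3** NGD Nesterov
>
> **Initialization.** Take $x^0\in\mathbb R^d$ and $v^0=0$.
>
> **for** $k=0,1,\dots$, with $\lambda_k$ from Algorithm 1, put
> $$v^{k+1}=\gamma v^k+\lambda_kg^k,\qquad x^{k+1}=x^k-\gamma v^{k+1}-\lambda_kg^k.$$

**Theorem 4.2.** *Let Assumption 4.1 hold. Suppose that $\lambda_0\le\frac1L$ and $(1+\varepsilon_k)\eta_0\le\frac\mu L$ for all $k\ge0$. Then for every $K\ge0$, the iterates of Algorithm 3 satisfy*

$$f(\overline x^K)-f^*\le\frac1{K+1}\left(\frac\gamma{1-\gamma}\big(f(x^0)-f^*\big)+\frac{1-\gamma}{2\lambda_0}\|x^0-x^*\|^2+(1-\gamma)C_3\right),$$

*where*

$$C_3=\sum_{k=1}^{\bar k-1}\left(\frac1{2\lambda_k}-\frac1{2\lambda_{k-1}}\right)\|x^k+a^k-x^*\|^2,\qquad a^k=\frac\gamma{1-\gamma}\big(x^k-x^{k-1}+\lambda_{k-1}g^{k-1}\big).$$

*Proof.* Now $L\lambda_k\le1$ for all $k\ge0$. Put $y^0=x^0$ and $y^{k+1}=x^k-\lambda_kg^k$. Then $x^k=y^k-\gamma v^k$, so $v^{k+1}=y^k-y^{k+1}$ and $x^{k+1}=y^{k+1}+\gamma(y^{k+1}-y^k)$. Hence $z^k=x^k-\gamma y^k-(1-\gamma)x^*$ again satisfies $z^{k+1}=z^k-\lambda_kg^k$.

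Apply the two bounds used in (5) at the point

$$x^k-z^{k+1}-\gamma\lambda_kg^k=\gamma y^k+(1-\gamma)(x^*+\lambda_kg^k).$$

They give

$$F(x^k)-\langle g^k,z^{k+1}\rangle-\gamma\lambda_k\|g^k\|^2\le\gamma F(y^k)+(1-\gamma)\frac{\lambda_k}2\|g^k\|^2.$$

By (3), $F(y^{k+1})-F(x^k)\le-\frac{\lambda_k}2\|g^k\|^2$. Adding $\gamma$ times this inequality, we get

$$(1-\gamma)F(x^k)+\gamma F(y^{k+1})-\gamma F(y^k)\le\langle g^k,z^{k+1}\rangle+\frac{\lambda_k}2\|g^k\|^2=\frac{\|z^k\|^2-\|z^{k+1}\|^2}{2\lambda_k}. \tag{8}$$

Summing gives (7) again. Here $z^0=(1-\gamma)(x^0-x^*)$ and $z^k=(1-\gamma)(x^k+a^k-x^*)$ for $k\ge1$. So the last sum in (7) is at most $(1-\gamma)^2C_3$, and we conclude as before. □

### 4.4 About the Earlier Proofs

The table compares our argument with that of [2], which adapts [4] to the NGD step size.

| Step | Earlier proof | This proof |
|---|---|---|
| Existence of $\bar k$ | Three lemmas: a lower bound by induction, convergence of $\{\lambda_k\}$ through a series of logarithms, and a contradiction along a subsequence | Inequality (2), which also bounds the number of cuts |
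| One Heavy Ball iteration | Split an inner product, estimate the parts separately with [9, Theorem 2.1.5], and collect terms | The chain (5) at a single point |
| One Nesterov iteration | Apply [9, Theorem 2.1.5] twice, then balance $\langle g^{k-1},g^k\rangle$ against three squared norms | The same chain and one descent step, involving only $g^k$ and $\lambda_k$ |
| Summation | By parts | The same, since $C_1$ and $C_3$ are defined by this sum |

Inequalities (6) and (8) use the step size rule only through the upper bound on $\lambda_k$. They therefore apply to constant step sizes within the same bounds, for any smooth convex $f$, which is the setting of [4].

## 5 The Printed Statements

Nothing in this section is needed for the proofs above.

### 5.1 Examples

Let $f(x)=\frac c2(x-x^*)^2$ on $\mathbb R$. Then $\mu=L=c$, and iteration $k$ is a cut exactly when $c\lambda_{k-1}>\eta_0$. Each example satisfies the printed condition on $\eta_0$, and each shows that the bound fails when one repair is omitted.

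1. **Without (R1).** Take $\gamma=\frac14$, $c=\frac18$, $\lambda_0=1$, $\eta_0=\frac14$, $\eta_1=\frac18$ and $P\le2$. No cut occurs, so we may take $\bar k=1$ and $C_1=0$. For $x^*=4$, $x^0=3$ and $K=0$, the printed bound says $F(x^0)\le\frac13F(x^0)$. This is false.

2. **Without (R2).** Take $\gamma=0$, $x^*=0$, $x^0=\lambda_0=1$, $c=0.01$, $\eta_0=0.06$, $\eta_1=0.04$, $\varepsilon_0=7$ and $P\le12$. Then $\lambda_1=8$, $\lambda_2=4$, and the only cut is at $k=2$. With $\bar k=3$, the bracket in the printed bound equals
$$\tfrac12-\tfrac78(0.99)^2+\tfrac18(0.9108)^2<0.$$

3. **Without (R3).** Take $\gamma=0$, $x^*=0$, $x^0=\lambda_0=1$, $c=\frac32$, $\eta_0=0.9$, $\eta_1=0.8$ and $P\le1.1$. The only cut is at $k=1$, with $x^1=-\frac12$ and $\lambda_1=\frac8{15}$. For $\bar k=2$ and $K=0$, both bounds equal $\frac{39}{64}$, while $F(x^0)=\frac{48}{64}$.

4. **Without (R4).** Take $\gamma,\eta_0,\eta_1,P$ as in the first example, with $x^*=0$, $x^0=1$ and $\lambda_0=\frac1{8c}$. Let $c\to\infty$. No cut occurs, and both bounds are $O(c)$. The printed start $v^1=c$ gives $x^2=-\gamma c+O(1)$ for the Heavy Ball method and $x^2=-\gamma^2c+O(1)$ for Nesterov's method. So $F(\overline x^2)$ grows like $c^3$.

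### 5.2 The Rate without Repairs

Algorithms 2 and 3 of [2] write the test with denominators cleared. Read literally, they make no cut when $x^k=x^{k-1}$. The proof in [2] does not cover this event, and we do not claim the explicit constants for that reading when it occurs. The rate is unaffected by this convention or by the initialization.

**Proposition 5.1.** *Let Assumption 4.1 hold, together with the condition on $\eta_0$ in Theorem 4.1 or 4.2. Run the corresponding algorithm from $k=1$, with arbitrary $\lambda_0>0$, $x^0$, $x^1$ and $v^1$, making no cut when $x^k=x^{k-1}$. Then $f(\overline x^K)-f^*=O(1/K)$.*

*Proof.* By Jensen's inequality it suffices to show that $\sum_kF(x^k)<\infty$. Inequality (2) is unchanged, so $\bar k$ exists. The identity $z^{k+1}=z^k-\lambda_kg^k$ holds for $k\ge2$.

Suppose that $x^k\ne x^{k-1}$ infinitely often. For each such $k\ge\bar k$ we have $\lambda_{k-1}\le\eta_0/\mu$. By monotonicity, $\lambda_k\le\eta_0/\mu$ for all $k\ge\bar k$. Thus (6), respectively (8), holds for all $k>\bar k$. Summing from $\bar k+1$ as in (7) gives the claim.

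Otherwise $x^k$ is eventually constant, with gradient $g$. For large $k$, the identity for $z^k$ reads $0=-\lambda_kg$ for the Heavy Ball method and $\gamma(\lambda_k-\lambda_{k-1})g=-\lambda_kg$ for Nesterov's method. Since $\lambda_k>\lambda_{k-1}$, both force $g=0$. Hence $F(x^k)=0$ for large $k$. □

## 6 Conclusion

The two deterministic bounds of [2], once repaired, follow from a count of the cuts and from estimating $f$ at one comparison point in each iteration. The proof needs neither the convergence of the step sizes nor cocoercivity, and it relies on no cited result.

## Reference

[1] Amir Beck and Marc Teboulle. "A Fast Iterative Shrinkage-Thresholding Algorithm for Linear Inverse Problems". In: SIAM J. Imaging Sci. 2.1 (2009), pp. 183–202.

[2] Nguyen Phung Hai Chung, Hoang Van Chung, and Pham Thi Hoai. "Novel stepsize for some accelerated and stochastic optimization methods". Optimization Online, March 2024.

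[3] Nguyen Phung Hai Chung, Pham Thi Hoai, and Hoang Van Chung. "New efficient accelerated and stochastic gradient descent algorithms based on locally Lipschitz gradient constants". Optimization Online, November 2024.

[4] Euhanna Ghadimi, Hamid Reza Feyzmahdavian, and Mikael Johansson. "Global convergence of the Heavy-ball method for convex optimization". 2014. arXiv: 1412.7457.

[5] Baptiste Goujaud, Adrien Taylor, and Aymeric Dieuleveut. "Optimal first-order methods for convex functions with a quadratic upper bound". 2022. arXiv: 2205.15033.

[6] Pham Thi Hoai, Nguyen The Vinh, and Nguyen Phung Hai Chung. "A novel stepsize for gradient descent method". In: Oper. Res. Lett. 53 (2024), 107072.

[7] Hongwei Liu, Ting Wang, and Zexian Liu. "Some Modified Fast Iterative Shrinkage Thresholding Algorithms with a New Adaptive Non-Monotone Stepsize Strategy for Nonsmooth and Convex Minimization Problems". In: Comput. Optim. Appl. 83.2 (2022), pp. 651–691.

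[8] Yurii Nesterov. "A method for solving the convex programming problem with convergence rate $O(1/k^2)$". In: Proceedings of the USSR Academy of Sciences 269 (1983), pp. 543–547.

[9] Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[10] Yurii Nesterov. "Gradient methods for minimizing composite functions". In: Math. Program. 140.1 (2013), pp. 125–161.

[11] B. T. Polyak. "Some methods of speeding up the convergence of iteration methods". In: USSR Comput. Math. Math. Phys. 4.5 (1964), pp. 1–17.

[12] Tianbao Yang, Qihang Lin, and Zhe Li. "Unified Convergence Analysis of Stochastic Momentum Methods for Convex and Non-convex Optimization". 2016. arXiv: 1604.03257.
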